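# The minimax bias of M-estimators of a high-dimensional Gaussian mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how robust an M-estimator of a $p$-dimensional Gaussian mean can be. The loss need not be convex, radial or continuous, and the criterion is minimized up to an inverse-polynomial tolerance. With a fraction $\epsilon$ of outliers, the smallest possible maximum bias is $\epsilon p^{1/4}$ for mean-shift outliers and $\epsilon\sqrt p\wedge\sqrt\epsilon\,p^{1/4}$ for arbitrary outliers. For convex losses it is $\epsilon\sqrt p$ in both models. Nonconvexity thus brings a polynomial gain, but no loss comes near the dimension-free bias of Tukey's median. We deduce that Lipschitz losses cannot give sub-Gaussian mean estimators for heavy-tailed data.

We then consider criteria that combine $J$ averages, each involving $k$ observations at a time. These include estimating equations, trimmed criteria, medians of means and depth functions. For fixed $\epsilon$, the best bias is $(p/k)^{1/4}\wedge(p/\log(eJ))^{1/2}$ up to logarithmic factors. A criterion with dimension-free bias must therefore involve about $p$ observations at a time, or a number of functions nearly exponential in $p$.

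## 1. Introduction

An M-estimator of location minimizes $\sum_i\rho(Y_i-m)$ over $m$. In dimension one, nothing is lost by restricting attention to this class: the median has the smallest maximum bias among all translation equivariant estimators (Huber, 1964). The goal of this paper is to find the price of the same restriction in dimension $p$.

Under $\epsilon$-contamination, Tukey's median has bias of order $\epsilon$ in every dimension, whereas the coordinatewise and geometric medians have bias of order $\epsilon\sqrt p$ (Chen et al., 2018; Lai et al., 2016). The efficient estimators of Diakonikolas et al. (2016) and Lai et al. (2016) avoid the factor $\sqrt p$, but they are not defined as M-estimators. Known lower bounds for M-estimators concern infinitesimal contamination (Hampel et al., 1986) or convex radial losses (Prasad et al., 2019; Mathieu, 2021). They leave open whether a well-chosen nonconvex loss could be optimal.

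This question arises naturally from the work of Collier and Dalalyan (2017) on outliers that are shifted Gaussians. They were unable to show that a convex criterion, the group lasso, improves on the coordinatewise median. They then introduced a nonconvex loss based on $\|Y_i-m\|^2-p$, and pointed to medians of means as another possibility. Minimax rates in this model were later found in dimension one by Kotekal and Gao (2024), and an efficient estimator with dimension-free error by Diakonikolas et al. (2025).

We first find the best maximum bias over all losses. Table 1 summarizes the results.

| Class of estimators | Mean-shift outliers | Arbitrary outliers | Stated in |
|---|---|---|---|
| Convex loss | $\epsilon\sqrt p$ | $\epsilon\sqrt p$ | Theorem 1 |
| Any loss | $\epsilon p^{1/4}$ | $\epsilon\sqrt p\wedge\sqrt\epsilon\,p^{1/4}$ | Theorems 1–3 |
| Unrestricted | at most $\epsilon$ | $\epsilon$ | Chen et al. (2018) |

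*Table 1. The smallest maximum bias in each class, up to a logarithmic factor.*

We then show that the obstruction persists for criteria built from many averages and from tuples of observations, and we find how large these resources must be to remove it.

The main lower bound uses two Gaussian mixtures whose moments match along a hidden direction. Moment matching by duality goes back to Lepski et al. (1999), and hidden directions to the statistical query bounds of Diakonikolas et al. (2017). The latter rely on a union bound over a limited number of queries. An M-estimator, however, compares a continuum of translates of its loss, and its minimizer may depend on the hidden direction. The new step is to find one direction that is invisible to all the relevant translates at once.

### 1.1. Organization

Section 2 treats M-estimators and Section 3 general criteria. Section 4 lists open questions. The proofs are in Section 5, the technical lemmas in Section 6, and the classical results we use in Section 7.

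### 1.2. Notation

Throughout, $p\ge2$ and $0<\epsilon\le1/4$. The letters $c,C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean norm of a vector or tensor. We write $\gamma_\mu=\mathcal N(\mu,I_p)$, let $\xi\sim\gamma_0$, and let $\varphi_s$ be the density of $\mathcal N(0,sI_p)$. The standard normal distribution function is $F_0$.

## 2. M-estimation of the mean

Huber's model and the mean-shift model are
$$
\mathcal P_{\rm H}(\mu)=\{(1-\epsilon)\gamma_\mu+\epsilon Q\},\qquad
\mathcal P_{\rm S}(\mu)=\{(1-\epsilon)\gamma_\mu+\epsilon\,Q*\gamma_0\},
$$
where $Q$ ranges over the probability measures for which the integrals below converge. A *loss* is a measurable function with $|\rho(x)|\le1+\|x\|^2$. Its criterion is
$$
R_P(m)=\int\rho(y-m)\,P(dy).
$$
A point $m$ is a *$\tau$-minimizer* if $R_P(m)\le\inf R_P+\tau$. For $\bullet\in\{{\rm S},{\rm H}\}$, the maximum bias at tolerance $\tau$ is
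$$
b_\bullet(R,\tau)=\sup\big\{\|m-\mu\|:\ \mu\in\mathbb R^p,\ P\in\mathcal P_\bullet(\mu),\ m\text{ is a $\tau$-minimizer of }R_P\big\}.
$$
We set it to $+\infty$ if some $R_P$ has no $\tau$-minimizer. Clearly $b_{\rm S}\le b_{\rm H}$.

The tolerance represents sampling and optimization error. It enters the lower bounds only through $\log(1/\tau)$. In particular, rescaling the loss by a power of $p$ has little effect.

### 2.1. Convex losses

**Theorem 1.** *Every convex loss satisfies*
$$
b_{\rm S}(R,0)\ge c\,\epsilon\sqrt p/\log p .
$$
*The loss $\rho(x)=\|x\|_1/\sqrt p$ satisfies $b_{\rm H}(R,\tau)\le C\epsilon\sqrt p$ for $\tau\le\epsilon^2$.*

The lower bound needs no symmetry and no tolerance. It applies to every profile criterion $\rho(x)=\inf_\theta\{\|x-\theta\|^2+{\rm pen}(\theta)\}$ whose penalty is convex, nonnegative and zero at the origin. So the difficulty that Collier and Dalalyan met with the group lasso occurs for all such penalties.

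### 2.2. The modal ball estimator

Consider the center of a ball of radius $\sqrt p$ containing as many observations as possible. This is a multivariate version of the mode estimator of Chernoff (1964).

**Theorem 2.** *For $\rho(x)=\mathbf 1(\|x\|^2>p)$ and $0<\tau\le1/20$,*
$$
b_{\rm H}(R,\tau)\le Cp^{1/4}\sqrt{\epsilon+\tau},\qquad b_{\rm S}(R,\tau)\le Cp^{1/4}(\epsilon+\sqrt\tau).
$$

Balls have VC dimension $p+1$. Hence, with probability at least $1-\delta$, the estimator computed from $n$ observations is a $\tau$-minimizer with $\tau=C\sqrt{(p+\log(1/\delta))/n}$. It requires no knowledge of $\epsilon$ or of the contamination model.

### 2.3. Lower bounds and rate optimality

Put
$$
\psi_{\rm S}=\epsilon p^{1/4},\qquad\psi_{\rm H}=\epsilon\sqrt p\wedge\sqrt\epsilon\,p^{1/4}.
$$

**Theorem 3.** *For every loss, every $\tau\in(0,1/2]$ and $\bullet\in\{{\rm S},{\rm H}\}$,*
$$
b_\bullet(R,\tau)\ge c\,\psi_\bullet/\log(p/\tau).
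$$

For inverse-polynomial $\tau\le\epsilon^2/2$, Theorems 1–3 give Table 1. In the mean-shift model, the modal ball is optimal for every $\epsilon$. In Huber's model, the coordinatewise median is optimal for $\epsilon\le p^{-1/2}$, and the modal ball for larger $\epsilon$.

The same bound holds for exact minimizers, provided the criterion has a separated minimum on clean data.

**Theorem 4.** *Let $\tau\in(0,1/2]$, $\ell=\log(p/(\epsilon\tau))$ and $r=c\psi_\bullet/\ell$, with $c$ small enough. Suppose that*
$$
R_{\gamma_0}(m)\ge R_{\gamma_0}(0)+\tau\quad\text{whenever }\|m\|\ge r. \tag{1}
$$
*Then there are $\mu$ and $P\in\mathcal P_\bullet(\mu)$ such that*
$$
\inf_{\|m-\mu\|\le r}R_P(m)\ge\inf R_P+\epsilon\tau/4 .
$$
*Suppose also that $\rho$ is 1-Lipschitz and $n\ge C(p/(\epsilon\tau))^2$. Then, with probability at least $1/2$ under $P^{\otimes n}$, no minimizer of $\sum_i\rho(Y_i-m)$ lies within distance $r$ of $\mu$.*

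This has a consequence for heavy-tailed data without outliers. For distributions with covariance at most $2I_p$, the optimal error at confidence $1-\delta$ is of order $\sqrt{(p+\log(1/\delta))/n}$ (Lugosi and Mendelson, 2019). In dimension one, an M-estimator attains it (Catoni, 2012).

**Corollary 1.** *Assume all the conditions of Theorem 4, with $\bullet={\rm H}$ and $\epsilon\ge p^{-1/2}$. Let $\delta=e^{-Cn\epsilon\ell}$. There is a distribution with mean $\mu_0$ and covariance at most $2I_p$ under which, with probability at least $\delta$, every empirical minimizer satisfies*
$$
\|\hat\mu-\mu_0\|\ge\frac{c\,p^{1/4}}{\ell^{3/2}}\sqrt{\frac{p+\log(1/\delta)}n}.
$$

**Remark 1.** In the mean-shift model, the dependence on $\tau$ cannot be removed. For $\rho(x)=-e^{-\|x\|^2/2}$ we have $R_{\gamma_\theta}(m)=-2^{-p/2}e^{-\|m-\theta\|^2/4}$. Exact population minimizers then have bias $O(\epsilon)$, but the whole criterion varies by at most $2^{-p/2}$.

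**Remark 2.** Theorem 3 covers the nonconvex loss of Collier and Dalalyan (2017, Remark 1). For an iteration intended to approximate its minimizer, they state a rate corresponding to a bias close to $\epsilon+\epsilon^2\sqrt p$. At $\epsilon=p^{-1/2}$, no loss has such a bias at inverse-polynomial tolerance. The discrepancy appears to come from their one-step bound, which requires a squared threshold of order at least $\sqrt p$, while the iteration takes the threshold below that level. We do not use that result.

## 3. General criteria

Let $\rho_1,\dots,\rho_J$ be measurable functions on $(\mathbb R^p)^k$ with $|\rho_j(x)|\le1+\|x\|^2$. Let $\Phi:\mathbb R^J\to\mathbb R$ be 1-Lipschitz for the sup norm. A *criterion of type $(k,J)$* is
$$
R_P(m)=\Phi\big(A_{P,1}(m),\dots,A_{P,J}(m)\big),\qquad
A_{P,j}(m)=\mathbf E\,\rho_j(Y_1-m,\dots,Y_k-m),
$$
where $Y_1,\dots,Y_k$ are independent with law $P$. The maximum bias is defined as before. This class contains the following examples.

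- With $\Phi$ a norm, it contains estimating equations, generalized moment methods and spatial depth.
- With $k=2$, it contains Hodges–Lehmann estimators and lens depth. With larger $k$, it contains the geometric median of means of blocks of size $k$.
- With $\Phi$ formed from maxima and minima, it contains criteria with a discretized nuisance parameter, such as least trimmed squares, and Tukey's depth restricted to $J$ directions.

Each of the two resources can reduce the bias.

**Theorem 5.** *Let $0<\tau\le\epsilon^2/2$.*

*(a) For every $k\le p$, some criterion of type $(k,1)$ has $b_{\rm H}(R,\tau)\le C(p/k)^{1/4}$.*

*(b) For every $d\le p$, some criterion of type $(1,J)$ with $J\le p\,5^d$ has $b_{\rm H}(R,\tau)\le C\epsilon\sqrt{p/d}$.*

Our main result shows that these constructions cannot be improved polynomially in $p$, $k$ or $\log J$, even by combining them. Define
$$
\psi_{\rm S}(k,J)=\epsilon\Big(\frac p{1+\epsilon k}\Big)^{1/4}\wedge\epsilon\Big(\frac p{\log(eJ)}\Big)^{1/2},\qquad
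\psi_{\rm H}(1,J)=\sqrt\epsilon\,p^{1/4}\wedge\epsilon\Big(\frac p{\log(eJ)}\Big)^{1/2}.
$$

**Theorem 6.** *Let $\tau\in(0,1/2]$. Every criterion of type $(k,J)$ satisfies*
$$
b_{\rm S}(R,\tau)\ge\frac{c\,\psi_{\rm S}(k,J)}{\log(kp/\tau)}.
$$
*If $k=1$, it also satisfies $b_{\rm H}(R,\tau)\ge c\,\psi_{\rm H}(1,J)/\log(p/\tau)$.*

Suppose that $k\vee\log J\le p$ and that $\tau\le\epsilon^2/2$ is inverse-polynomial. For $k=1$, both bounds are sharp up to logarithmic factors for all $\epsilon$ and $J$, by Theorems 1, 2 and 5(b). For fixed $\epsilon$ and general $k$, the best bias in either model is, up to logarithmic factors,
$$
(p/k)^{1/4}\wedge\big(p/\log(eJ)\big)^{1/2}.
$$
Polylogarithmic bias is thus possible exactly when $k\vee\log J\ge p/{\rm polylog}(p)$. Tukey's depth lies at this threshold. Spectral filtering methods escape the bound because they choose their test functions after looking at the data.

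Theorems 3, 4 and 6 follow from the next statement. It gives two distributions with distant centers whose criteria nearly coincide on a ball containing both centers.

**Proposition 1.** *Fix $\rho_1,\dots,\rho_J$ and $\eta\in(0,1/2]$. Let $\bullet={\rm S}$, or let $\bullet={\rm H}$ and $k=1$. There are a number $a$, centers $\mu_\pm$ and distributions $P_\pm\in\mathcal P_\bullet(\mu_\pm)$ such that*
$$
\frac{c\,\psi_\bullet(k,J)}{\log(kp/\eta)}\le a\le\frac{\sqrt p}3,\qquad\|\mu_+-\mu_-\|\ge a,\qquad\|\mu_\pm\|\le2a,
$$
*and*
$$
\max_{j\le J}\ \sup_{\|m\|\le3a}\big|A_{P_+,j}(m)-A_{P_-,j}(m)\big|\le\eta. \tag{2}
$$
*Both $P_\pm$ are finite mixtures of nondegenerate Gaussians with means of norm at most $\sqrt p$ and covariances at most $2I_p$.*

## 4. Conclusion and perspectives

We have found the order of the minimax bias of M-estimators in two contamination models, and the amount by which a criterion must be enlarged to become dimension-free.

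Three questions remain open. The first is to remove the logarithmic gaps. The second is the exact dependence on $\epsilon$ when $k>1/\epsilon$ in the mean-shift model, and when $k\ge2$ in Huber's model. For $k>1/\epsilon$, our bound $(p\epsilon^3/k)^{1/4}$ agrees with a lower bound of Canonne et al. (2023) for robust testing from $k$ observations. The third is whether the tolerance can be dispensed with for nonconvex losses in Huber's model.

## 5. Proofs of the main results

We begin with Section 3, since most lower bounds of Section 2 follow from it.

### 5.1. Proofs of the results of Section 3

**Proof of Proposition 1.** Set
$$
T=\frac{\psi_\bullet(k,J)}{16\epsilon},\qquad L=\lceil C_0\log(kp/\eta)\rceil,\qquad a=\frac{\epsilon T}{2L},
$$
where $C_0$ is a large constant. Note that $T\le\sqrt p/16$. Define
$$
\begin{array}{lll}
\text{case S:}&\sigma_t^2=1,&q=2+\log J+25(1+\epsilon k)T^2,\\[2pt]
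\text{case H:}&\sigma_t^2=1+(a^2-t^2)/p,&q=2+\log J+9a^2.
\end{array}
$$
In both cases, the definition of $T$ gives
$$
qT^2\le(2\cdot16^{-2}+25\cdot16^{-4})\,p\le p/64 .
$$
In case S we also have $T\le p^{1/4}/8$. So the conditions of Lemma 2 hold.

Let $G_\pm$ be the measures given by Lemma 1, and let $\Delta=G_+-G_-$. For $z\in\mathbb R^p$, put
$$
v=z/\sqrt p,\qquad\mu_\pm=\pm av,\qquad P_\pm=\int\mathcal N(tv,\sigma_t^2I_p)\,G_\pm(dt).
$$
Since $\sigma_{\pm a}=1$, we have $P_\pm\in\mathcal P_\bullet(\mu_\pm)$. We shall choose $z$ with $1/2\le\|v\|\le2$. All the claims other than (2) then hold.

*Step 1: truncation.* For such $z$ and $\|m\|\le3a$, the second moment of $\rho_j(Y_1-m,\dots,Y_k-m)$ under $P_\pm$ is at most $C(kp)^2$. Let $\bar\rho_j$ be $\rho_j$ clipped to $[-M,M]$, with $M=4C(kp)^2/\eta$. Since $|\rho_j-\bar\rho_j|\le\rho_j^2/M$, clipping changes each expectation by at most $\eta/4$. It remains to prove (2) for the $\bar\rho_j$, with $\eta/2$ in place of $\eta$.

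*Step 2: choice of the direction.* We split the Gaussian noise into two halves. For $i\le k$ and $|t|\le T$, let $U^{i,t}\in(\mathbb R^p)^k$ have independent blocks. Its $i$th block has law $\mathcal N(tv,(\sigma_t^2-1/2)I_p)$, and the others have law $\mathcal N(0,I_p/2)$. Define
$$
h_{ij}(z,x)=\int\mathbf E\,\bar\rho_j(x+U^{i,t})\,\Delta(dt),\qquad x\in(\mathbb R^p)^k .
$$
Fix $x$ and integrate out the blocks other than the $i$th. This leaves a function on $\mathbb R^p$ that is bounded by $M$ and depends on neither $z$ nor $t$. By Lemma 2, for $Z\sim\gamma_0$,
$$
\mathbf E|h_{ij}(Z,x)|^q\le(6M2^{-L})^q\quad\text{for every }x.
$$

Let $W\sim\mathcal N(0,I_{kp}/2)$ be independent of $Z$. Take $x=W$, sum over $i$ and $j$, and apply Markov's inequality in $Z$. Outside a set of $z$ of probability at most $1/5$,
$$
\max_{i,j}\big(\mathbf E|h_{ij}(z,W)|^q\big)^{1/q}\le(5kJ)^{1/q}\,6M2^{-L}\le6e\sqrt{5k}\,M2^{-L}. \tag{3}
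$$
Markov's and Chernoff's inequalities also give
$$
\mathbf P(\|Z\|^2>4p)\le1/4,\qquad\mathbf P(\|Z\|^2<p/4)\le(e^{3/4}/4)^{p/2}<0.53 .
$$
The three probabilities sum to less than one. We may therefore fix $z$ satisfying (3) and $1/2\le\|v\|\le2$.

*Step 3: all translates at once.* For any $b\in(\mathbb R^p)^k$, the density of $b+W$ relative to $W$ is $\exp(2\langle b,W\rangle-\|b\|^2)$. Hölder's inequality gives
$$
\mathbf E|h_{ij}(z,b+W)|\le e^{\|b\|^2/(q-1)}\big(\mathbf E|h_{ij}(z,W)|^q\big)^{1/q}. \tag{4}
$$
This is the Gaussian case of the Harnack inequality of Wang (1997). It holds for every $b$, including those that depend on $z$.

Fix $\|m\|\le3a$ and write
$$
P_+^{\otimes k}-P_-^{\otimes k}=\sum_{i=1}^kP_+^{\otimes(i-1)}\otimes(P_+-P_-)\otimes P_-^{\otimes(k-i)}.
$$
The integral of $\bar\rho_j(y_1-m,\dots,y_k-m)$ against the $i$th term equals $\mathbf E\,h_{ij}(z,B+W)$. Here $B_i=-m$ and $B_l=t_lv-m$ for $l\ne i$. The $t_l$ are independent of each other and of $W$, with law $G_+$ for $l<i$ and $G_-$ for $l>i$.

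We claim that $\mathbf Ee^{\|B\|^2/(q-1)}\le e^4$. In case H, this follows from $\|B\|^2\le9a^2\le q-1$. In case S, each $\|B_l\|$ is at most $5T$, and is at most $5a$ with probability at least $1-\epsilon$. Hence $\mathbf E\|B_l\|^2\le50\epsilon T^2$. Since $e^x\le1+2x$ on $[0,1]$,
$$
\mathbf Ee^{\|B_l\|^2/(q-1)}\le1+\frac{4\epsilon}{1+\epsilon k}\le1+\frac4k,
$$
and the claim follows by independence.

By (3) and (4), the sum of the $k$ terms has absolute value at most $Ck^{3/2}M2^{-L}$. This is at most $\eta/2$ when $C_0$ is large enough. ∎

**Proof of Theorem 6.** Apply Proposition 1 with $\eta=\tau/4$. Since $\Phi$ is 1-Lipschitz, $|R_{P_+}-R_{P_-}|\le\tau/4$ on the ball $\|m\|\le3a$.

Suppose that $b_\bullet(R,\tau)<a/2$. Then both criteria have $\tau$-minimizers, all lying in this ball. Their infima therefore differ by at most $\tau/4$. A $(\tau/2)$-minimizer of $R_{P_+}$ is thus a $\tau$-minimizer of $R_{P_-}$. It lies at distance less than $a/2$ from both centers, which contradicts $\|\mu_+-\mu_-\|\ge a$. ∎

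**Proof of Theorem 5.** (a) If $k$ is below a fixed constant $k_0$, use Theorem 2. Otherwise, set $\rho(x_1,\dots,x_k)=0$ if some set $S$ of at least $2k/3$ indices satisfies
$$
|I|^{-1/2}\Big\|\sum_{i\in I}x_i\Big\|\le\sqrt p+2\sqrt k\quad\text{for every nonempty }I\subset S,
$$
and set $\rho=1$ if not.

Fix $m$ and put $s=\|m-\mu\|$. For a set $I$ of inliers, $N_I=|I|^{-1/2}\|\sum_{i\in I}(Y_i-m)\|$ is the norm of a Gaussian vector with identity covariance. Its variance is at most one, so
$$
\sqrt{p+|I|s^2}-1\le\mathbf EN_I\le\sqrt{p+|I|s^2}.
$$
Gaussian concentration gives $\mathbf P(|N_I-\mathbf EN_I|>2\sqrt k)\le2e^{-2k}$. Take a union bound over at most $2^k$ sets. For $k_0$ large, with probability at least $3/4$, there are at least $2k/3$ inliers and none of these deviations occurs.

On this event, $\rho=0$ if $s=0$. Moreover, any set of at least $2k/3$ indices contains a set $I$ of at least $k/3$ inliers. If $s^2>105\sqrt{p/k}$, then
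$$
N_I\ge\sqrt{p+ks^2/3}-3\sqrt k>\sqrt p+2\sqrt k,
$$
so $\rho=1$. Thus $R_P(\mu)\le1/4$, while $R_P(m)\ge3/4$ for all such $m$.

(b) Split the coordinates into $\lceil p/d\rceil$ blocks of size at most $d$. Take a $1/2$-net of the unit sphere of each block, with at most $5^d$ elements. Let $R_P(m)$ be the maximum of $P(\langle u,Y-m\rangle>0)$ over all $u$ in these nets.

We have $R_P(\mu)\le(1+\epsilon)/2$. If some block of $m-\mu$ has norm $s$, then $R_P(m)\ge(1-\epsilon)F_0(s/2)$. For a $\tau$-minimizer this gives $F_0(s/2)\le1/2+3\epsilon/2\le7/8$, hence $s\le C\epsilon$. Summing the squares over the blocks completes the proof. ∎

### 5.2. Proofs of the results of Section 2

**Proof of Theorem 1.** Assume that $b=b_{\rm S}(R,0)$ is finite, and let $u=\rho*\varphi_1$. This function is convex and real analytic. Its set of minimizers is nonempty and bounded, so $u$ tends to infinity at infinity. If $u$ were affine on a segment, analyticity would make it affine on a line. Hence $u$ is strictly convex. By Fact 2, $\nabla u$ is a homeomorphism onto an open convex set $K$, which contains $0$.

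*The attainable minimizers.* Let $\epsilon'=\epsilon/(1-\epsilon)$ and $D=\{x:\nabla u(x)\in-\epsilon'K\}$. For $x\in D$, there is $y$ with $(1-\epsilon)\nabla u(x)+\epsilon\nabla u(y)=0$. Then $-x$ minimizes $R_P$ for $P=(1-\epsilon)\gamma_0+\epsilon\gamma_{y-x}$. Thus $D$ lies in the centered ball of radius $b$.

It follows that $\nabla u(D)=K\cap(-\epsilon'K)$ lies in a compact subset of $K$. This nonempty set is therefore both open and closed in the connected set $-\epsilon'K$, and so equals it. In particular $K$ is bounded, and
$$
\epsilon^p\,{\rm vol}(K)\le\int_D\det\nabla^2u(x)\,dx. \tag{5}
$$

*The Jacobian.* Jensen's inequality gives $\rho\le u$, so the conjugates satisfy $u^*\le\rho^*$. Hence $\nabla\rho$ takes values in $\overline K$. Fix $x$ and put
$$
H=\nabla^2u(x)=\mathbf E[\nabla\rho(x+\xi)\xi^\top].
$$
Let $A$ be the matrix given by Fact 3 for $\overline K$. Choose an orthogonal matrix $O$ such that $OAH$ is symmetric positive semidefinite. Then
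$$
p(\det H)^{1/p}\le{\rm tr}(OAH)=\mathbf E\langle A\nabla\rho(x+\xi),O^\top\xi\rangle\le Cp\log p\,{\rm vol}(K)^{1/p}.
$$
With (5), this yields ${\rm vol}(D)^{1/p}\ge c\epsilon/\log p$. Since ${\rm vol}(D)^{1/p}\le Cb/\sqrt p$, the lower bound follows.

*The upper bound.* The map $t\mapsto\mathbf E|Y^{(i)}-t|$, where $Y^{(i)}$ is the $i$th coordinate, has slope at least $2(1-\epsilon)F_0(t-\mu_i)-1$. This is at least $\epsilon$ for $t\ge\mu_i+C\epsilon$, and a symmetric statement holds on the left. A $\tau$-minimizer therefore satisfies
$$
\sum_i(|m_i-\mu_i|-C\epsilon)_+\le\tau\sqrt p/\epsilon\le\epsilon\sqrt p,
$$
which gives $\|m-\mu\|\le(C+1)\epsilon\sqrt p$. ∎

**Proof of Theorem 2.** Take $\mu=0$. Put $g=R_{\gamma_0}$ and $s=\|m\|/p^{1/4}$. In Huber's model,
$$
R_P(m)-R_P(0)\ge(1-\epsilon)\big(g(m)-g(0)\big)-\epsilon. \tag{6}
$$
We have $g(0)\le1/2$. By Chebyshev's inequality, $1-g(m)\le(2p+4\|m\|^2)/\|m\|^4$, which is at most $1/20$ when $s$ exceeds a constant $C_1$. For such $s$, the right side of (6) exceeds $1/20$. So every $\tau$-minimizer has $s\le C_1$.

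In this range, Lemma 3 gives $g(m)-g(0)\ge cs^2$. Hence $cs^2\le\epsilon+\tau$.

In the mean-shift model, the outliers contribute $\epsilon\int g(m-\theta)Q(d\theta)$ to the criterion. By Lemma 3, the last term of (6) can then be replaced by $-C\epsilon s$. This gives $cs^2\le C\epsilon s+\tau$, so $s\le C(\epsilon+\sqrt\tau)$. ∎

**Proof of Theorem 3.** This is Theorem 6 with $k=J=1$. ∎

**Proof of Theorem 4.** Apply Proposition 1 with contamination $\epsilon/2$ and $\eta=\epsilon\tau/8$. If the constant in $r$ is small enough, then $r\le a/4$.

Let $m^*$ minimize the continuous function $R_{P_+}$ over $\|m\|\le3a$. Choose a sign $\varsigma$ with $\|m^*-\mu_\varsigma\|\ge a/2$, and set
$$
\mu=\mu_\varsigma,\qquad P=(1-\epsilon/2)P_\varsigma+(\epsilon/2)\gamma_{m^*}\in\mathcal P_\bullet(\mu).
$$
If $\|m-\mu\|\le r$, then $\|m\|\le3a$ and $\|m-m^*\|\ge r$. By (1) and (2),
$$
R_P(m)-R_P(m^*)\ge-2\eta+\epsilon\tau/2=\epsilon\tau/4 .
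$$
This proves the first claim.

Let $R_n$ be the empirical criterion. If $\rho$ is 1-Lipschitz, the increments of $R_n-R_P$ are sub-Gaussian with parameter $\|m-m'\|/\sqrt n$. Dudley's entropy bound gives
$$
\mathbf E\sup_{\|m\|\le3a}\big|(R_n-R_P)(m)-(R_n-R_P)(m^*)\big|\le Ca\sqrt{p/n}\le Cp/\sqrt n .
$$
Under the condition on $n$, the supremum is less than $\epsilon\tau/4$ with probability at least $1/2$. On that event, $R_n(m)>R_n(m^*)$ whenever $\|m-\mu\|\le r$. ∎

**Proof of Corollary 1.** Write the distribution just constructed as $P=(1-\epsilon)\gamma_\mu+\epsilon Q$. By Proposition 1, $\int\|y-\mu\|^2Q(dy)\le Cp$. Let
$$
P_0=(1-\alpha)\gamma_\mu+\alpha Q,\qquad\alpha=c(\epsilon\wedge r)/p .
$$
For $c$ small, $P_0$ has covariance at most $2I_p$, and its mean $\mu_0$ satisfies $\|\mu_0-\mu\|\le r/2$.

Here $r=c\sqrt\epsilon\,p^{1/4}/\ell\ge c/\ell$. The data processing inequality therefore gives ${\rm KL}(P\|P_0)\le\epsilon\log(\epsilon/\alpha)\le C\epsilon\ell$. If $E$ is the event of Theorem 4, the same inequality yields
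$$
\tfrac12\log\big(1/P_0^{\otimes n}(E)\big)\le n\,{\rm KL}(P\|P_0)+\log2 .
$$
So $P_0^{\otimes n}(E)\ge\delta$. On $E$, every minimizer satisfies $\|\hat\mu-\mu_0\|\ge r/2$. It remains to note that $(p+\log(1/\delta))/n\le C\epsilon\ell$. ∎

## 6. Some technical lemmas

**Lemma 1.** *Let $T>0$, let $L\ge1$ be an integer, and put $a=\epsilon T/(2L)$. There are finitely supported probability measures $\nu_\pm$ on $[-T,T]$ such that the measures $G_\pm=(1-\epsilon)\delta_{\pm a}+\epsilon\nu_\pm$ have the same first $L$ moments.*

*Proof.* Let $\pi$ be a polynomial of degree at most $L$, bounded by one on $[-T,T]$. Bernstein's inequality $|\pi'(t)|\le L/\sqrt{T^2-t^2}$ gives $|\pi(a)-\pi(-a)|\le4aL/T=2\epsilon$.

By the Hahn–Banach and Riesz theorems, the functional $\pi\mapsto\pi(a)-\pi(-a)$ on these polynomials is represented by a signed measure $\lambda^+-\lambda^-$ on $[-T,T]$ of total variation at most $2\epsilon$. Testing on constants shows that $\lambda^+$ and $\lambda^-$ have the same mass $w\le\epsilon$. Take
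$$
\epsilon\nu_\pm=(1-\epsilon)\lambda^\mp+\big(\epsilon-(1-\epsilon)w\big)\delta_0 .
$$
Carathéodory's theorem replaces each $\nu_\pm$ by a finitely supported measure with the same first $L$ moments. ∎

The next lemma is the source of both exponents $1/4$ and $1/2$.

**Lemma 2.** *Let $G_\pm$ be as in Lemma 1, and let $q\ge2$ satisfy $64qT^2\le p$. Assume one of the following:*

*(S) $\sigma_t^2=1$ and $T\le p^{1/4}/8$;*

*(H) $\sigma_t^2=1+(a^2-t^2)/p$.*

*For measurable $f:\mathbb R^p\to[-1,1]$, put $F_t(z)=(f*\varphi_{\sigma_t^2-1/2})(tz/\sqrt p)$. Then*
$$
\Big\|\int F_t\,(G_+-G_-)(dt)\Big\|_{L^q(\gamma_0)}\le6\cdot2^{-L}.
$$

*Proof.* We show that $t\mapsto F_t$ extends to a bounded analytic map from the complex disc $|t|<2T$ into $L^q(\gamma_0)$.

Write $f_s=f*\varphi_s$ and $\beta=t/\sqrt p$. For real $t\in[-T,T]$, we have $(F_t*\varphi_1)(y)=f_{\sigma_t^2-1/2+\beta^2}(\beta y)$. By Fact 1,
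$$
F_t=\sum_{d\ge0}\frac{\beta^d}{d!}\big\langle(\nabla^df_{1/4}*\varphi_{w(t)})(0),H_d\big\rangle, \tag{7}
$$
where $w(t)=1/4+t^2/p$ in case (S), and $w(t)=1/4+a^2/p$ in case (H).

For complex $w$ with positive real part, define $\varphi_w(x)=(2\pi w)^{-p/2}e^{-\|x\|^2/(2w)}$. Direct integration gives
$$
\|\varphi_w\|_{L^1}=\Big(1+\frac{({\rm Im}\,w)^2}{({\rm Re}\,w)^2}\Big)^{p/4}.
$$
Let $|t|\le2T$. In case (S), ${\rm Re}\,w(t)\ge3/16$ and $|{\rm Im}\,w(t)|\le1/(16\sqrt p)$, so $\|\varphi_{w(t)}\|_{L^1}\le3/2$. In case (H), this norm equals one.

Parseval's identity for $z\mapsto f(x+z/2)$ gives $\|\nabla^df_{1/4}(x)\|\le2^d\sqrt{d!}$ for every $x$. The $d$th term of (7) is therefore analytic in $t$, with $L^2(\gamma_0)$ norm at most $\frac32(2|\beta|)^d$. By hypercontractivity, its $L^q(\gamma_0)$ norm is at most
$$
\tfrac32\big(2|t|\sqrt{q/p}\big)^d\le\tfrac32\,2^{-d}.
$$
So the series converges uniformly on the disc, to an analytic map of norm at most $3$.

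By Cauchy's estimates, $F_t=\sum_lt^lF^{(l)}$ with $\|F^{(l)}\|_{L^q}\le3(2T)^{-l}$. The terms with $l\le L$ integrate to zero against $G_+-G_-$. The others contribute at most $2\cdot3\sum_{l>L}2^{-l}=6\cdot2^{-L}$. ∎

**Lemma 3.** *The function $g(m)=\mathbf P(\|\xi-m\|^2>p)$ is $Cp^{-1/4}$-Lipschitz. For every $C_1$ there is $c_1>0$, depending only on $C_1$, such that $g(m)-g(0)\ge c_1\|m\|^2/\sqrt p$ whenever $\|m\|\le C_1p^{1/4}$.*

*Proof.* Write $g(m)=\Gamma(\|m\|^2)$, and let $f_d$ be the $\chi^2_d$ density. We have $\Gamma(u)=\mathbf P(\chi^2_{p+2N}>p)$, where $N$ is Poisson with mean $u/2$. Use the identities $\mathbf P(\chi^2_{d+2}>x)-\mathbf P(\chi^2_d>x)=2f_{d+2}(x)$ and $f_{d+2}(x)=xf_d(x)/d$. They give
$$
\Gamma'(u)=\mathbf Ef_{p+2N+2}(p)=f_{p+2}(p)\,\mathbf E\prod_{i=1}^N(1+2i/p)^{-1}.
$$
By Stirling's formula, $f_{p+2}(p)$ is of order $p^{-1/2}$.

The product is at least $e^{-N(N+1)/p}$. Jensen's inequality yields $\Gamma'(u)\ge cp^{-1/2}e^{-(u^2/4+u)/p}$, which proves the second claim.

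The product is also at most $(1+N(N+1)/p)^{-1}\le1\wedge\frac{\sqrt p}{N+1}$. Since $\mathbf E(N+1)^{-1}\le2/u$, we get
$$
\Gamma'(u)\le C(p^{-1/2}\wedge u^{-1})\le Cp^{-1/4}u^{-1/2}.
$$
Hence $\|\nabla g(m)\|=2\|m\|\,\Gamma'(\|m\|^2)\le Cp^{-1/4}$. ∎

## 7. Classical results

**Fact 1** (Hermite expansion and hypercontractivity; Nelson, 1973; Janson, 1997). Let $H_d$ be the $d$th Hermite tensor on $\mathbb R^p$. Every bounded measurable $h$ has the orthogonal expansion
$$
h=\sum_{d\ge0}\frac1{d!}\big\langle\nabla^d(h*\varphi_1)(0),H_d\big\rangle\quad\text{in }L^2(\gamma_0).
$$
For a real or complex symmetric tensor $A$ and $q\ge2$,
$$
\|\langle A,H_d\rangle\|_{L^2}=\sqrt{d!}\,\|A\|,\qquad\|\langle A,H_d\rangle\|_{L^q}\le(q-1)^{d/2}\|\langle A,H_d\rangle\|_{L^2}.
$$

**Fact 2** (Rockafellar, 1970, Theorem 26.5). If $u:\mathbb R^p\to\mathbb R$ is differentiable and strictly convex, then $\nabla u$ is a homeomorphism onto the interior of the domain of its conjugate $u^*$.

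**Fact 3** (reverse Urysohn inequality of Figiel, Tomczak-Jaegermann and Pisier; see Artstein-Avidan et al., 2015, Chapter 6). For every convex body $K\subset\mathbb R^p$, there is a matrix $A$ with determinant one such that
$$
\mathbf E\sup_{y\in AK}\langle y,\xi\rangle\le Cp\log p\,{\rm vol}(K)^{1/p}.
$$
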